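\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Simulating Events of Unknown Probabilities\\ on a Galton Board}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mark some sites of Pascal's triangle with $0$ or $1$, let the tosses of a $p$-coin drive a walk down the triangle, and output the first mark met. Such a rule uses no auxiliary randomness and ignores the order of the tosses. We show that every function $f(p)$ that has a Bernoulli factory can be simulated exactly in this way, and almost as fast. If $p(1-p)\ge v$, the tail of the running time of any given factory is matched to relative accuracy $\eps$ after a delay of order $1/(\eps^2v)$, and this order is optimal. The proof rounds the reverse time super- and submartingales attached to the factory. The method extends to all exponential families: every randomized sequential test has a nonrandomized version that depends only on the current sufficient statistic and has exactly the same power function.
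\end{abstract}

\section{Introduction}\label{sec_intro}

Suppose that a coin with unknown bias $p\in\cP\subseteq(0,1)$ is tossed repeatedly, and that one must stop and output a bit which equals $1$ with probability $f(p)$. Keane and O'Brien \cite{KO} determined the functions for which such a Bernoulli factory exists. Nacu and Peres \cite{NP} reduced its design to finding polynomial envelopes of $f$, and there are two known ways to turn envelopes into an algorithm. That of \cite{NP} needs no auxiliary randomness, but it must distinguish between strings with the same number of heads. That of \L atuszy\'nski, Kosmidis, Papaspiliopoulos and Roberts \cite{LKPR} treats the coefficients as reverse time super- and submartingales. As long as it runs, its probability of stopping with a given output depends only on the number $n$ of tosses and the number $S_n$ of heads. In exchange it needs an auxiliary uniform variable.

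We ask whether one can do without both. The algorithm is then a fixed marking of some of the sites $(n,k)$ by $0$ or $1$, and the output is the first mark met by the walk $(n,S_n)$. We call it a \emph{board}. The question is which functions of $p$ are acceptance probabilities of boards, and how many tosses they require.

The usual way of removing an auxiliary variable, von Neumann's extraction of fair bits \cite{vN}, relies on the order of the tosses and so is not available. Moreover $S_n$ is a complete statistic, so no nontrivial event $\{S_n\in K\}$ has a probability free of $p$. Rules that stop on a set of lattice sites go back at least to \cite{GMS}. The fair coin procedures of \cite{HS} stop in this way, but read their output off the path. We know of no earlier board even for an irrational constant $f$. The closest result is due to G\"unt\"urk and Li \cite{GL}, who approximate functions by Bernstein polynomials with coefficients $\pm1$. In our terms they mark a single level $n$, with an error of order $(np(1-p))^{-1/2}$ for Lipschitz $f$ and less for smoother $f$. Like them we exploit the small total variation of the binomial weights, but our simulation is exact.

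There is also a statistical reading. Bahadur \cite{Bah} showed that a sequential procedure may be based on a transitive sufficient statistic if it is allowed to randomize. Dvoretzky, Wald and Wolfowitz \cite{DWW} showed that randomization may be eliminated when the model consists of finitely many atomless laws, and that this can fail for infinitely many. We obtain both reductions at once, for a continuum of laws that may be discrete, at the cost of a small increase in the sample size.

In Section~\ref{sec_theory} we describe how to round the reverse time martingales of a given algorithm to those of a board. The board always lags behind the algorithm and so owes some probability to each output. Marking a site repays too much at that site, but we arrange for the excess to be absorbed once we condition on a later value of $S_n$.

In Section~\ref{sec_coins} we apply this to coins. If a factory uses $N$ tosses and $p(1-p)\ge v$ on $\cP$, we construct a board for the same function whose number of tosses $N'$ satisfies
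\[
\PP_p(N'>n+T)\le \PP_p(N>n)+\eps\,\PP_p(N'>n),\qquad T=O\big(1/(\eps^2v)\big),
\]
for all $n$ and $p\in\cP$, and we show that $T$ cannot be of smaller order. A second bound covers arbitrary $\cP$. As a result the existence theorem of \cite{KO}, and away from the endpoints the rates of \cite{NP} and \cite{HNP}, hold for boards. In Section~\ref{sec_exp} we treat general exponential families and characterize the acceptance probabilities of boards for Brownian motion with an unknown drift.

\section{Rounding Reverse Time Martingales}\label{sec_theory}

Let $\mu$ be a probability measure on $\mathbf{R}^d$ that is not a point mass, let $\kappa(\theta)=\log\int e^{\theta\cdot x}\mu(\mathrm{d}x)$, and let $\Theta$ be any subset of $\{\kappa<\infty\}$. Under $\PP_\theta$ the inputs $X_1,X_2,\dots$ are iid with law $e^{\theta\cdot x-\kappa(\theta)}\mu(\mathrm{d}x)$, and $G_0\sim U(0,1)$ is independent of them. Put $S_n=X_1+\dots+X_n$ and $\mathcal F_n=\sigma\{G_0,X_1,\dots,X_n\}$.

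On $\mathcal F_n$ the measures $\PP_\theta$ are equivalent and their densities are functions of $S_n$. Hence the conditional expectation of an $\mathcal F_n$-measurable variable, given $S_n$ and possibly some earlier sums, does not depend on $\theta$, and we write it without a subscript. By independence of the increments, every $\mathcal F_n$-measurable $\xi\ge0$ satisfies
\begin{equation}\label{eq_markov}
\E(\xi\mid S_{n'})=\E\big(\E(\xi\mid S_n)\mid S_{n'}\big)\qquad\textrm{for } n'\ge n.
\end{equation}

An algorithm is a stopping time $N\ge0$ for $(\mathcal F_n)$ together with an output $Y\in\{0,1\}$ determined at time $N$. It simulates $f$ on $\Theta$ if $\PP_\theta(N<\infty)=1$ and $\PP_\theta(Y=1)=f(\theta)$ for all $\theta\in\Theta$. Fix such an algorithm and let
\begin{equation}\label{eq_LU}
L_n=\PP(N\le n,\,Y=1\mid S_n),\qquad U_n=1-\PP(N\le n,\,Y=0\mid S_n).
\end{equation}
By (\ref{eq_markov}) these form a reverse time supermartingale and submartingale, as in \cite{LKPR}, and $\E_\theta(U_n-L_n)=\PP_\theta(N>n)$.

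A \emph{board} consists of two disjoint Borel sets $K^0_n,K^1_n\subseteq\mathbf{R}^d$ for each level $n\ge0$. The sets do not depend on $\theta$. A board is run as follows.

\begin{alg}\label{alg_board}~\\
1. set $n=0$ and $S_0=0$;\\
2. if $S_n\in K_n^1$ output $1$ and STOP;\\
3. if $S_n\in K_n^0$ output $0$ and STOP;\\
4. set $n:=n+1$, obtain $S_n$ and GOTO 2.
\end{alg}

Let $N'$ and $Y'$ be its running time and output, and define $L'_n$ and $U'_n$ from them as in (\ref{eq_LU}). These involve only the levels up to $n$. We say that the board is \emph{safe at time $n$} if
\[
L'_n\le L_n\qquad\textrm{and}\qquad U_n\le U'_n\qquad\textrm{a.s.}
\]
The empty board is safe at time $0$, and by (\ref{eq_markov}) a safe board remains safe when empty levels are appended.

\begin{lemma}\label{lemma_valid}
If a board is safe at infinitely many times and $\PP_\theta(N'<\infty)=1$ for all $\theta\in\Theta$, then it simulates $f$ on $\Theta$.
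\end{lemma}
\begin{proof}
Taking expectations and passing to the limit gives $\PP_\theta(Y'=y)\le\PP_\theta(Y=y)$ for $y=0,1$. Both sides sum to $1$.
\end{proof}

We build boards in \emph{rounds}. Suppose that the levels up to $n$ are fixed and the board is safe at time $n$. A round of half-length $m$ adds the levels up to $n+2m$ and places marks only at level $n+m$. Define the \emph{debts} of the board to the two outputs, and its survival probability, by
\[
D^1=L_n-L'_n,\qquad D^0=U'_n-U_n,\qquad W=U'_n-L'_n=\PP(N'>n\mid S_n).
\]
They are functions of $S_n$ with $0\le D^y\le W$, and
\begin{equation}\label{eq_debt}
\E_\theta(D^0+D^1)=\PP_\theta(N'>n)-\PP_\theta(N>n).
\end{equation}
Let $\cE$ be an event determined by $X_{n+1},\dots,X_{n+m}$. In applications it says that these inputs are sufficiently varied. Choose Borel functions $0\le d_y\le w$ such that
\[
d_y(S_{n+m})=\E(D^y\,\I_\cE\mid S_{n+m}),\qquad w(S_{n+m})=\E(W\mid S_{n+m}).
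\]
The \emph{price} of the mark $y$ at $x$ is $\pi_y(x)=w(x)/d_y(x)$, taken to be infinite if $d_y(x)=0$. A Borel set $\Gamma^y$ is \emph{affordable} if $\pi_y$ is finite on it and
\begin{equation}\label{eq_afford}
\E\big(\pi_y(S_{n+m})\,\I\{S_{n+m}\in\Gamma^y\}\,\I_\cE\;\big|\;S_n,S_{n+2m}\big)\le1\qquad\textrm{a.s.}
\end{equation}

\begin{alg}\label{alg_round}~\\
1. compute the prices $\pi_0$ and $\pi_1$;\\
2. choose affordable sets $\Gamma^0$ and $\Gamma^1$;\\
3. set $K^1_{n+m}:=\Gamma^1$ and $K^0_{n+m}:=\Gamma^0\setminus\Gamma^1$;\\
4. leave the other levels in $(n,n+2m]$ empty.
\end{alg}

\begin{lemma}\label{lemma_round}
The board produced by Algorithm~\ref{alg_round} is safe at time $n+2m$. Moreover, for every $\theta$,
\begin{equation}\label{eq_gain}
\PP_\theta(N'>n)-\PP_\theta(N'>n+2m)\ge\frac12\sum_{y=0,1}\E_\theta\big(w(S_{n+m});\,S_{n+m}\in\Gamma^y\big).
\end{equation}
\end{lemma}
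\begin{proof}
By (\ref{eq_markov}) we have $w(S_{n+m})=\PP(N'>n\mid S_{n+m})$. The left side of (\ref{eq_gain}) therefore equals $\E_\theta(w(S_{n+m});\,S_{n+m}\in\Gamma^0\cup\Gamma^1)$, which gives the inequality.

Let $V=\pi_y(S_{n+m})\I\{S_{n+m}\in\Gamma^y\}$. Then
\[
\PP(N'=n+m,\,Y'=y\mid S_{n+m})\le V\,d_y(S_{n+m})=\E(D^y\,V\,\I_\cE\mid S_{n+m}).
\]
Condition on $S_{n+2m}$ and use (\ref{eq_markov}) on both sides. Since $D^y$ is a function of $S_n$, condition (\ref{eq_afford}) yields
\begin{align*}
\PP(N'=n+m,\,Y'=y\mid S_{n+2m})&\le\E\big(D^y\,\E(V\I_\cE\mid S_n,S_{n+2m})\mid S_{n+2m}\big)\\
&\le\E(D^y\mid S_{n+2m}).
\end{align*}
For $y=1$ we conclude that
\[
L'_{n+2m}\le\E(L'_n+D^1\mid S_{n+2m})=\E(L_n\mid S_{n+2m})\le L_{n+2m}.
\]
The case $y=0$ gives $U'_{n+2m}\ge U_{n+2m}$ in the same way.
\end{proof}

Thus a round never does harm, whatever $\theta$ is. It will make progress at $\theta$ if it is long enough. Fix $\eps\in(0,1/2)$. In Sections~\ref{sec_coins} and~\ref{sec_exp} we join several rounds into a \emph{stage} and verify the following condition for a suitable function $\tau:\Theta\to[1,\infty)$.

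\begin{enumerate}
\item[(S)] For all integers $n\ge0$ and $t\ge1$, every board defined up to level $n$ and safe at time $n$ can be extended by $t$ levels so that it is safe at time $n+t$ and
\[
\PP_\theta(N'>n+t)\le\PP_\theta(N>n)+\eps\,\PP_\theta(N'>n)\qquad\textrm{whenever }\tau(\theta)\le t.
\]
\end{enumerate}

\begin{thm}\label{thm_general}
Assume (S).
\begin{enumerate}
\item[(a)] If $\tau\le t$ on $\Theta$ for some integer $t$, there is a board that simulates $f$ on $\Theta$ and satisfies, for all $n$ and $\theta$,
\begin{gather*}
\PP_\theta(N'>n+2t)\le\PP_\theta(N>n)+\eps\,\PP_\theta(N'>n),\\
(1-\eps)\,\E_\theta N'\le\E_\theta N+2t.
\end{gather*}
\item[(b)] For arbitrary $\tau$, there is a board that simulates $f$ on $\Theta$ and satisfies, for all $n$ and $\theta$,
\begin{gather}
\PP_\theta\big(N'>(1+\eps)n+7\big)\le\frac{\PP_\theta(N>n)}{1-\eps}+\frac{\rho^n}{\eps},\label{eq_tail}\\
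(1-2\eps)\,\E_\theta N'\le\E_\theta N+16\,\tau(\theta)/\eps,\label{eq_mean}
\end{gather}
where $\rho<1$ depends only on $\eps$ and on an upper bound for $\tau(\theta)$.
\end{enumerate}
\end{thm}
\begin{proof}
We start from the empty board and append stages. If the interval $[n,n']$ contains $k$ stages of length at least $\tau(\theta)$, then iterating (S) gives
\begin{equation}\label{eq_iterate}
\PP_\theta(N'>n')\le\frac{\PP_\theta(N>n)}{1-\eps}+\eps^k.
\end{equation}
Both schedules below contain infinitely many such stages for every $\theta$. Letting $k\to\infty$ and then $n\to\infty$ shows that $N'$ is a.s.\ finite, so the board simulates $f$ by Lemma~\ref{lemma_valid}.

For (a) let all stages have length $t$. Each interval $[n,n+2t]$ contains one, which gives the first inequality. Summing it over $n<r$ gives $(1-\eps)\E_\theta\min\{N',r\}\le\E_\theta N+2t$, and we let $r\to\infty$.

For (b) we group the stages into epochs. An epoch that starts at time $a$ has size $t=1+\lfloor\eps a/9\rfloor$. It consists of one stage of length $t$ and, for each $j\ge1$, of $\lfloor t2^{-j}j^{-2}\rfloor$ stages of length $2^j$. It lasts at most $3t$ steps and so ends by time $(1+\eps/3)a+3$. Hence, for every real $x\ge0$, the interval $[x,(1+\eps)x+7]$ contains a whole epoch of size at least $\eps x/9$. Fix $j\ge1$ with $2^j\ge\tau(\theta)$. Then (\ref{eq_tail}) follows from (\ref{eq_iterate}) with $k\ge\eps n/(9\cdot2^jj^2)-1$.

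The stage of length $t$ in the same epoch shows that
\[
\PP_\theta\big(N'>(1+\eps)x+7\big)\le\PP_\theta(N>x)+\eps\,\PP_\theta(N'>x)+\I\{x<9\tau(\theta)/\eps\}.
\]
Integrate over $x\in[0,r]$ and write $A=\E_\theta\min\{N',r\}$. The left side gives at least $(A-7)/(1+\eps)\ge(1-\eps)A-7$, and the right side at most $\E_\theta N+\eps A+9\tau(\theta)/\eps$. Letting $r\to\infty$ proves (\ref{eq_mean}).
\end{proof}

\section{Application to Bernoulli Factories}\label{sec_coins}

Here the inputs are tosses of a $p$-coin with $p\in\cP\subseteq(0,1)$. We index the measures by $p$, write $q=1-p$, and denote absolute constants by $C$. We have not tried to make the constants small.

For an integer $J\ge1$, partition $\mathbf Z$ into \emph{blocks} $I$ of $J$ consecutive integers. Let $\nu\ge0$ be a summable unimodal sequence on $\mathbf Z$. Its total variation is at most $2\max\nu$, so $\sum_I(\max_I\nu-\min_I\nu)\le2\max\nu$ and
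\begin{equation}\label{eq_blocks}
\sum_I J\max_I\nu\le\sum_k\nu(k)+2J\max\nu,\qquad
\sum_I J\min_I\nu\ge\sum_k\nu(k)-2J\max\nu.
\end{equation}

In Algorithm~\ref{alg_round} let $\cE$ be the event that $X_{n+1},\dots,X_{n+m}$ contain at least $16J^2$ heads and at least $16J^2$ tails. Call $k\in\{0,\dots,n+m\}$ \emph{cheap} for the mark $y$ if $\pi_y(k)\le J/4$. In each block, add cheap sites to $\Gamma^y$ from left to right until their total price is at least $J/4$ or none is left. At most $J/2$ is then spent in any block.

\begin{lemma}\label{lemma_coin}
These sets $\Gamma^0$ and $\Gamma^1$ are affordable. If $mpq\ge64J^2$, then
\begin{equation}\label{eq_coin_gain}
\PP_p(N'>n)-\PP_p(N'>n+2m)\ge\frac{\PP_p(N'>n)-\PP_p(N>n)}{16}-\frac4J\,\PP_p(N'>n).
\end{equation}
\end{lemma}
\begin{proof}
Condition on $S_n$ and $S_{n+2m}$, and let $h=S_{n+2m}-S_n$. If $\min\{h,2m-h\}<16J^2$, then $\cE$ cannot occur and (\ref{eq_afford}) is trivial. Otherwise $S_{n+m}-S_n$ has a hypergeometric law. This law is unimodal, and its weights satisfy
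\[
\frac{\binom hi\binom{2m-h}{m-i}}{\binom{2m}m}\le\frac{2\sqrt m}{\sqrt{h(2m-h)}}\le\frac1{2J},
\]
because $\binom hi\le2^h/\sqrt h$ and $\binom{2m}m\ge4^m/(2\sqrt m)$. We spend at most $J/2$ per block, so by the first inequality in (\ref{eq_blocks}) the left side of (\ref{eq_afford}) is at most $\frac12(1+1)=1$.

Now let $mpq\ge64J^2$, fix $y$, and put
\[
\alpha(k)=d_y(k)\,\PP_p(S_{n+m}=k),\qquad\omega(k)=w(k)\,\PP_p(S_{n+m}=k).
\]
We claim that in every block
\begin{equation}\label{eq_one_block}
\sum_{k\in I\cap\Gamma^y}\omega(k)\ge\frac J4\min_I\alpha-\frac4J\sum_{k\in I}\omega(k).
\end{equation}
If at least $J/4$ was spent in $I$, this holds because $\omega=\pi_y\alpha$ on $\Gamma^y$. If not, all cheap sites of $I$ were taken. We have $\alpha\le\omega$ on these and $\alpha\le4\omega/J$ on the others. The left side is then at least $\sum_I\alpha-\frac4J\sum_I\omega$, and (\ref{eq_one_block}) follows again.

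Next observe that
\[
\alpha(k)=\sum_j\E_p(D^y;\,S_n=j)\,\nu(k-j),\qquad\nu(i)=\PP_p(\cE,\;S_{n+m}-S_n=i).
\]
The sequence $\nu$ is a binomial law restricted to an interval, so it is unimodal. Fourier inversion and the bound $|q+pe^{\mathrm is}|\le e^{-2pqs^2/\pi^2}$ for $|s|\le\pi$ give $\max\nu\le(mpq)^{-1/2}\le1/(8J)$. Since $16J^2\le\min\{mp,mq\}/4$, Chebyshev's inequality gives
\[
\PP_p(\cE^c)\le\frac{16}{9mp}+\frac{16}{9mq}\le\frac1{18}.
\]
Applying the second inequality in (\ref{eq_blocks}) to each shift of $\nu$, we obtain
\[
\sum_IJ\min_I\alpha\ge\Big(\frac{17}{18}-\frac14\Big)\E_pD^y\ge\frac12\,\E_pD^y.
\]
Summing (\ref{eq_one_block}) over the blocks now gives $\sum_{k\in\Gamma^y}\omega(k)\ge\frac18\E_pD^y-\frac4J\PP_p(N'>n)$. Together with (\ref{eq_gain}) and (\ref{eq_debt}) this proves (\ref{eq_coin_gain}).
\end{proof}

\begin{thm}\label{thm_coin}
Let an algorithm with running time $N$ simulate $f$ on $\cP\subseteq(0,1)$, and let $\eps\in(0,1/2)$.
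\begin{enumerate}
\item[(a)] If $pq\ge v>0$ on $\cP$, there are a board that simulates $f$ on $\cP$ and an integer $T\le C/(\eps^2v)$ such that, for all $n\ge0$ and $p\in\cP$,
\begin{gather}
\PP_p(N'>n+T)\le\PP_p(N>n)+\eps\,\PP_p(N'>n),\label{eq_delay}\\
(1-\eps)\,\E_pN'\le\E_pN+T.\nonumber
\end{gather}
\item[(b)] For arbitrary $\cP$, there is a board that simulates $f$ on $\cP$, satisfies (\ref{eq_tail}) with $\rho<1$ depending only on $\eps$ and on a lower bound for $pq$, and has
\[
(1-2\eps)\,\E_pN'\le\E_pN+\frac{C}{\eps^3pq}\qquad\textrm{for all }p\in\cP.
\]
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm_general} it suffices to verify (S) with $\tau(p)=C/(\eps^2pq)$. Let
\[
R=\lceil16\log(2/\eps)\rceil,\qquad J_r=\Big\lceil\frac{248}\eps\Big(\frac{31}{32}\Big)^r\Big\rceil,\qquad Q=\sum_{r=0}^{R-1}J_r^2\le\frac C{\eps^2}.
\]
A stage of length $t$ consists of rounds indexed by $r=R-1,\dots,0$, in this order, followed by empty levels. Round $r$ has block length $J_r$ and half-length $m_r=J_r^2\lfloor t/2Q\rfloor$. If $t<2Q$ the stage is left empty. Safety is preserved by Lemmas~\ref{lemma_round} and~\ref{lemma_coin}.

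Let the stage start at time $n$ and let $t\ge130Q/(pq)$, so that $m_rpq\ge64J_r^2$ for all $r$. Consider the excess $\PP_p(N'>n')-\PP_p(N>n)$ as $n'$ runs through the stage. Both tails are nonincreasing, so by (\ref{eq_coin_gain}) round $r$ turns an excess $x$ into one of at most $\frac{15}{16}x+\frac4{J_r}\PP_p(N'>n)$. The final excess is therefore at most $\PP_p(N'>n)$ times
\[
\Big(\frac{15}{16}\Big)^R+\sum_{r=0}^{R-1}\Big(\frac{15}{16}\Big)^r\frac4{J_r}\le\frac\eps2+\frac\eps{62}\sum_{r\ge0}\Big(\frac{30}{31}\Big)^r=\eps.\qedhere
\]
\end{proof}

\begin{cor}\label{cor_classes}~
\begin{enumerate}
\item[(i)] A function $f:\cP\to[0,1]$ can be simulated by a board if and only if it is constant, or it is continuous and $\min\{f(p),1-f(p)\}\ge\min\{p,q\}^k$ on $\cP$ for some $k$.
\item[(ii)] If $\cP\subset(0,1)$ is a closed interval and $f:\cP\to(0,1)$ is real analytic, some board simulates $f$ with $\PP_p(N'>n)$ decaying exponentially, uniformly on $\cP$.
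\item[(iii)] If $f:[0,1]\to(0,1)$ belongs to the H\"older class $C^\gamma[0,1]$ for a non-integer $\gamma>0$, some board simulates $f$ on $(0,1)$ with $\PP_p(N'>n)=O(n^{-\gamma/2})$, uniformly on compact subsets.
\end{enumerate}
\end{cor}
\begin{proof}
With ``algorithm'' in place of ``board'', (i) is the theorem of \cite{KO}, (ii) is Theorem~2 together with Proposition~21 of \cite{NP}, and (iii) is contained in Theorem~8 of \cite{HNP}. Apply Theorem~\ref{thm_coin}(b).
\end{proof}

In particular, for each $\delta>0$ there is a board that turns $p$-coins into a $2p$-coin for all $p\in(0,1/2-\delta]$.

\begin{remark}
If the given algorithm does not use $G_0$, the endpoints may belong to $\cP$. Indeed, if $0\in\cP$, it stops on the all-tails sequence by some time $n_0\ge1$, with output $f(0)\in\{0,1\}$, and similarly if $1\in\cP$. Mark $(n_0,0)$ with $f(0)$ and $(n_0,n_0)$ with $f(1)$, as applicable. This board is safe at time $n_0$, and the construction can start from it. So on every $\cP\subseteq[0,1]$, boards simulate the same functions as algorithms without auxiliary randomness.
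\end{remark}

\subsection{The delay cannot be shortened}

A term of order $1/(pq)$ in Theorem~\ref{thm_coin}(b) is unavoidable. If $f$ is bounded away from $0$ and $1$ on $(0,1)$, then letting $p\to0$ or $p\to1$ shows that no site $(n,0)$ or $(n,n)$ is marked, whence $\E_pN'\ge1/\min\{p,q\}$.

We now show that the delay in (\ref{eq_delay}) has the right order in $\eps$ and $v$ jointly, already for $n=0$. The reason is that a board can stop probability only in lumps of the size of a binomial weight. In the next statement $v=\min_\cP pq$ lies between $u/200$ and $u/100$.

\begin{prop}\label{prop_lower}
Let $0<\eps\le1/600$, $0<u\le1/200$ and $\cP=[u/100,\,100u]$. There is an algorithm, simulating some $f$ on $\cP$, with the following property. If a board simulates $f$ on $\cP$ and an integer $T\ge0$ satisfies
\begin{equation}\label{eq_lower}
\PP_u(N'>T)\le\PP_u(N>0)+\eps,
\end{equation}
then $T\ge T_0:=1/(28800\,\eps^2u)$.
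\end{prop}
\begin{proof}
Let $g:\cP\to[\eps,1-\eps]$ be continuous and take both values $\eps$ and $1-\eps$ within distance $\eps/T_0$ of every point of $\cP$. It has a factory by \cite{KO}. With probability $2\eps$ our algorithm outputs a fair bit at time $0$, and otherwise it runs this factory. Thus $f=\eps+(1-2\eps)g$ and $\PP_u(N>0)\le1-2\eps$. It suffices to show that $\PP_u(N'\le T)<\eps$ whenever $T<T_0$.

The function $p\mapsto\PP_p(N'\le T,\,Y'=1)$ is $T$-Lipschitz, by coupling of the tosses. Where $g=\eps$ it is at most $f\le2\eps$, so it is at most $3\eps$ on $\cP$. The same holds for the output $0$. A walk that passes through a marked site has stopped by then. Hence every marked site $(n,k)$ with $0\le k\le n\le T$ satisfies
\begin{equation}\label{eq_lump}
\PP_p(S_n=k)\le\PP_p(N'\le T)\le6\eps\qquad\textrm{for all }p\in\cP.
\end{equation}
In particular $n\ge1$. We consider three positions of such a site.

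If $k/n\in\cP$, the standard Stirling bound $\PP_{k/n}(S_n=k)\ge\sqrt{n/(8k(n-k))}$ gives $\PP_{k/n}(S_n=k)\ge(800uT)^{-1/2}>6\eps$. This contradicts (\ref{eq_lump}), so the case does not occur.

If $k>100un$, we use $1-x\ge4^{-x}$ on $[0,1/2]$. The likelihood ratio of $p=u$ against $p=100u$ at $(n,k)$ is at most $100^{-k}4^{100un}\le25^{-k}\le1/25$.

If $k<un/100$, then $\binom nku^k\ge1$, so $\PP_u(S_n=k)\ge4^{-un}$, and (\ref{eq_lump}) gives $2^{-un}\le\sqrt{6\eps}\le1/10$. The likelihood ratio of $p=u$ against $p=u/100$ at $(n,k)$ is at most $100^ke^{-0.99u(n-k)}\le e^{-0.9un}\le1/10$.

Splitting the event $\{N'\le T\}$ according to the site at which the walk stops, we obtain
\[
\PP_u(N'\le T)\le\tfrac1{25}\,\PP_{100u}(N'\le T)+\tfrac1{10}\,\PP_{u/100}(N'\le T)\le0.84\,\eps.\qedhere
\]
\end{proof}

\begin{remark}
The factor $\eps^{-2}$ arises only when both restrictions are imposed. With an auxiliary variable, Algorithm~4 of \cite{LKPR} ignores the order of the tosses and reproduces $\PP_p(N>n)$ for all $n\ge1$. Without one, but with access to the order, the rounding in Remark~C of \cite{NP} adds at most $2\sum_{k=0}^np^kq^{n-k}$ to $\PP_p(N>n)$. It therefore achieves (\ref{eq_lower}) with $T$ of order $u^{-1}\log(1/\eps)$.
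\end{remark}

\section{Application to Exponential Families and Brownian Motion}\label{sec_exp}

We return to the setting of Section~\ref{sec_theory}. The law of $S_n$ may now be singular or lack a lattice structure, so there are no blocks to work with. Instead we use the fractional part of a linear functional of $S_{n+m}$, which is nearly uniform even when both ends of the round are given. This rests on an estimate for sampling without replacement. The integral formula in its proof is the classical one of Erd\H os and R\'enyi \cite{ER}.

\begin{lemma}\label{lemma_half}
Let $z_1,\dots,z_{2m}$ be complex numbers of modulus $1$ whose average has modulus $r$, and let $A$ be a uniformly chosen $m$-element subset of $\{1,\dots,2m\}$. Then $|\E\prod_{j\in A}z_j|\le4e^{-m(1-r)/4}$.
\end{lemma}
\begin{proof}
After a rotation we may assume that the average equals $r$. We have
\[
\E\prod_{j\in A}z_j=\frac{4^m}{\binom{2m}m}\,\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm ims}\prod_{j=1}^{2m}\frac{1+z_je^{\mathrm is}}2\,\mathrm ds.
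\]
By the inequality of arithmetic and geometric means, applied to the squared moduli, the product has modulus at most $((1+r\cos s)/2)^m$. Furthermore
\[
\frac{1+r\cos s}2=1-\frac{1-r}2-r\sin^2\frac s2\le1-\frac{1-r}4-\frac14\sin^2\frac s2\le\exp\Big(-\frac{1-r}4-\frac{s^2}{4\pi^2}\Big).
\]
The expectation thus has modulus at most $2\sqrt m\cdot\sqrt{\pi/m}\cdot e^{-m(1-r)/4}$.
\end{proof}

\begin{thm}\label{thm_exp}
Let an algorithm simulate $f$ on $\Theta$, and let $\eps\in(0,1/2)$. Then some board simulates $f$ on $\Theta$ and satisfies (\ref{eq_tail}) and (\ref{eq_mean}). Here $\tau(\theta)$ is finite, depends only on $\mu$, $\eps$ and $\theta$, and is bounded on compact subsets of the interior of $\{\kappa<\infty\}$.
\end{thm}
\begin{proof}
We verify (S). Take distinct points $x,x'$ in the support of $\mu$ and $\lambda\in\mathbf R^d$ with $\lambda\cdot(x-x')$ irrational. Put $\zeta_j=e^{2\pi\mathrm i\lambda\cdot X_j}$. No power $\zeta_1^h$ with $h\ge1$ is a.s.\ constant, so $|\E_\theta\zeta_1^h|<1$.

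Let $\delta=\eps/64$. There are $H\ge1$ and $\beta>0$ such that any law on $\mathbf R/\mathbf Z$ whose first $H$ Fourier coefficients have modulus at most $\beta$ gives the arc $[0,\delta)$ a mass in $[\delta/2,3\delta/2]$. Otherwise a sequence of counterexamples would converge weakly to the uniform law. Choose $M>0$ with $4e^{-M/8}\le\beta$. In Algorithm~\ref{alg_round} take
\begin{gather*}
\cE=\Big\{\Big|\sum_{j=n+1}^{n+m}\zeta_j^h\Big|\le m-M\ \textrm{ for }h=1,\dots,H\Big\},\\
\Lambda=\{x:\ \lambda\cdot x\bmod1\in[0,\delta)\},\qquad\Gamma^y=\{x\in\Lambda:\ \pi_y(x)<1/(2\delta)\}.
\end{gather*}

Let $\mathcal H$ be generated by $X_1,\dots,X_n$ and the symmetric functions of $X_{n+1},\dots,X_{n+2m}$. Let $\cE^+\in\mathcal H$ be the event that $|\sum_{j=n+1}^{n+2m}\zeta_j^h|\le2m-M$ for $h=1,\dots,H$. Then $\cE\subseteq\cE^+$. Given $\mathcal H$, the first $m$ inputs of the round are a uniformly chosen half of its $2m$ inputs. By Lemma~\ref{lemma_half}, on $\cE^+$ the first $H$ conditional Fourier coefficients of $\lambda\cdot S_{n+m}$ have modulus at most $4e^{-M/8}$. Hence
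\begin{equation}\label{eq_equi}
\delta/2\le\PP(S_{n+m}\in\Lambda\mid\mathcal H)\le3\delta/2\qquad\textrm{on }\cE^+.
\end{equation}
Both $S_n$ and $S_{n+2m}$ are $\mathcal H$-measurable, so the left side of (\ref{eq_afford}) is at most $3/4$ and the sets $\Gamma^y$ are affordable.

Let $\Delta=1-\max_{1\le h\le H}|\E_\theta\zeta_1^h|>0$ and suppose that
\[
m\ge m(\theta):=\big\lceil\max\{2M/\Delta,\;32H/(\delta\Delta^2)\}\big\rceil.
\]
Chebyshev's inequality gives $\PP_\theta(\cE^c)\le4H/(m\Delta^2)\le\delta/8$. The events $\cE$ and $\cE^+$ are independent of $S_n$, so (\ref{eq_equi}) implies
\[
\PP_\theta(\cE,\,S_{n+m}\in\Lambda\mid S_n)\ge\delta/4,\qquad\PP_\theta(S_{n+m}\in\Lambda\mid S_n)\le2\delta.
\]
On $\Lambda$ we have $w\,\I_{\Gamma^y}\ge d_y-2\delta w$, and therefore
\begin{align*}
\E_\theta\big(w(S_{n+m});\,S_{n+m}\in\Gamma^y\big)&\ge\E_\theta\big(D^y\I_\cE-2\delta W;\;S_{n+m}\in\Lambda\big)\\
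&\ge\frac\delta4\,\E_\theta D^y-4\delta^2\,\PP_\theta(N'>n).
\end{align*}

Choose $R$ with $(1-\delta/8)^R\le\eps/2$. A stage of length $t$ consists of $R$ rounds of half-length $\lfloor t/2R\rfloor$ followed by empty levels, and is empty if $t<2R$. Let it start at time $n$ and let $t\ge\tau(\theta):=2R\,m(\theta)$. Define the excess as in the proof of Theorem~\ref{thm_coin}. By (\ref{eq_gain}) and (\ref{eq_debt}), each round turns an excess $x$ into one of at most $(1-\delta/8)x+4\delta^2\PP_\theta(N'>n)$. The final excess is at most $(\eps/2+32\delta)\PP_\theta(N'>n)=\eps\,\PP_\theta(N'>n)$, which is (S). Finally, $\Delta$ is continuous in $\theta$ on the interior of $\{\kappa<\infty\}$, so $\tau$ is locally bounded there.
\end{proof}

Read $Y=1$ as rejection of a hypothesis. Theorem~\ref{thm_exp} then says that every a.s.\ terminating randomized sequential test in an exponential family has the same power function as a nonrandomized test whose action at time $n$ is a function of $(n,S_n)$. For Gaussian inputs these functions can be listed.

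\begin{cor}\label{cor_bm}
Let $B$ be a real Brownian motion with drift $\theta$, started at $0$, and let $f:\mathbf R\to[0,1]$ be neither identically $0$ nor identically $1$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are disjoint Borel sets $K^0,K^1\subseteq\{0,1,2,\dots\}\times\mathbf R$ such that, for every $\theta\in\mathbf R$, the graph of $B$ hits $K^0\cup K^1$ a.s.\ and hits $K^1$ first with probability $f(\theta)$.
\item[(ii)] The function $f$ is continuous, and $\min\{f(\theta),1-f(\theta)\}\ge e^{-c(1+\theta^2)}$ for some $c<\infty$ and all $\theta$.
\end{enumerate}
\end{cor}
\begin{proof}
Statement (i) says that a board simulates $f$ when $\mu$ is the standard normal law and $S_n=B_n$.

Assume (ii). The indicators $\I\{X_j>0\}$ are tosses of a coin with bias $p=\Phi(\theta)$, where $\Phi$ is the standard normal distribution function, and
\[
\min\{p,1-p\}\le\tfrac12e^{-\theta^2/2}\le e^{-(1+\theta^2)/2}.
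\]
So $f\circ\Phi^{-1}$ satisfies the condition of Corollary~\ref{cor_classes}(i) with $k=\lceil2c\rceil$. This provides an algorithm for $f$, and Theorem~\ref{thm_exp} turns it into a board for $S_n$.

Assume (i). Both $f$ and $1-f$ are increasing limits of the continuous functions $\theta\mapsto\PP_\theta(N'\le n,\,Y'=y)$. Both are thus lower semicontinuous, so $f$ is continuous. Each output $y$ has positive probability for some $\theta$, and the measures are equivalent on $\mathcal F_n$. Hence there are $n$ and $b$ such that $\eta=\PP_0(N'\le n,\,Y'=y,\,|S_n|\le b)>0$. A change of measure gives $\PP_\theta(Y'=y)\ge\eta\,e^{-b|\theta|-n\theta^2/2}$ for all $\theta$, which proves (ii).
\end{proof}

\end{document}
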